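\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bpi}{{\bm\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Sample Complexity of Policy Search for Continuing Tasks
without Restarts or Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy search methods control an unknown Markov decision process by improving a
policy within a given class. If the class is closed under policy improvement and
the system can be restarted, they reach an approximate critical point after a
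number of transitions polynomial in the horizon $H=1/(1-\gamma)$. Continuing
tasks have no restarts, and existing guarantees for general policy classes
replace them with some form of ergodicity. We show that when neither is
available the worst-case number of transitions is $\exp(\tilde\Theta(\sqrt H))$.
The upper bound is attained by an online algorithm that needs no mixing,
recurrence or coverage assumption. The lower bound holds for every algorithm. It
is proved on a deterministic cyclic task, with Gaussian policies whose means lie
in a reproducing kernel Hilbert space of dimension at most $H$. In this task the
value functions of all states share a direction of steepest ascent, up to an
exponentially small error, and one policy earns $99\%$ of the maximum reward
from every state. With restarts, $97\%$ is reached from polynomially many
samples. Without them, with high probability, no agent earns more than $1\%$ at
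any of the first $\exp(\Omega(\sqrt H))$ steps.
\end{abstract}

\section{Introduction}\label{sec_intro}

Reinforcement learning seeks to control a Markov decision process (MDP) using
only observed transitions and rewards. When the state space is large, a common
approach is to fix a class of policies and make local improvements within it, as
in policy gradient \cite{sutton}, conservative policy iteration \cite{kakade}
and policy search by dynamic programming \cite{bagnell}. Their theory has two
parts. An approximate critical point of the value function can be found from a
number of samples that is polynomial in the horizon and independent of the
number of states. If the class is closed under policy improvement and a coverage
or gradient domination condition holds, such a point is also nearly optimal
\cite{kakade,scherrer,bhandari,agarwal}.

The first part relies on restarting the system from a fixed distribution, so
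that all updates refer to the same objective. An agent in a continuing task can
only measure the objective attached to the state where it happens to be. The
resulting updates need not follow any gradient and can lead to the worst policy
in the class \cite{nota}. Positive results are available for tabular policies or
under ergodicity \cite{laroche,wang}. Tabular MDPs can also be learned with no
mixing assumption, at a cost polynomial in the number of states \cite{liu}. For
general classes one can importance sample entire trajectories \cite{kearns}, at
a cost exponential in the horizon.

Paternain, Bazerque and Ribeiro \cite{paternain} proposed another route,
motivated by cyclic tasks such as surveillance. They observed that, for a rich
policy class, a direction that improves the value of one state also improves the
values of the others. From this they derived a convergence guarantee for online
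policy gradient in a reproducing kernel Hilbert space (RKHS). Their analysis
assumes that the discounted occupancy densities of all start states and all
policies lie between two positive constants. This makes every state a substitute
for a restart. It leaves open whether common ascent directions are by themselves
enough to dispense with restarts, and at what cost.

We answer both questions for classes that are closed under policy improvement.
Restarts can always be dispensed with, since an online algorithm reaches
approximate critical points along its own trajectory after
$\exp(\tilde O(\sqrt H))$ transitions (Theorem \ref{thm_upper}). This cost
cannot be avoided. There is a cyclic task with common ascent directions and
gradient domination on which every algorithm needs $\exp(\Omega(\sqrt H))$
transitions, either to collect reward or to make the gradient small (Theorem
\ref{thm_lower}). With restarts the same task is solved from polynomially many
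samples (Proposition \ref{prop_restart}). To our knowledge, neither this
separation nor a subexponential upper bound was known.

The closest results concern episodic problems. Krishnamurthy, Li and Sekhari
\cite{kls} show that closure does not make a globally optimal policy easy to
find. Their bound holds even with a simulator, so it does not distinguish
episodic from continuing tasks. Li \cite{li} obtains the order
$\exp(\Theta(\sqrt H))$ in a complementary problem, where exploratory restarts
are available and closure is weakened to realizability. Two of our devices come
from the theory of swap regret \cite{dagan,peng}, namely learners that run on
nested time scales and an adversary that traverses a tree. Importance weighted
exponential weights \cite{auer}, combination locks and the splitting of a
horizon into blocks are standard. The new ingredients are Lemma
\ref{lem_comparator}, which turns regret on a block into criticality at
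arbitrary start states, and the construction of Section \ref{sec_lower}, which
hides exponentially many independent keys in an MDP while keeping a small policy
class closed.

\section{Problem Formulation}\label{sec_problem}

Consider an MDP with standard Borel state and action spaces, unknown transition
probabilities and rewards $r(s,a)\in[0,1]$. The discount factor is
$\gamma=1-1/H$, where $H\ge2$ is taken to be an integer for simplicity. The
agent is given a finite dictionary $\Pi_0$ of randomized Markov policies, and we
fix $d\ge\max\{1,\log|\Pi_0|\}$. As in \cite{kakade,scherrer}, the policy class
$\Pi$ is the convex hull of $\Pi_0$. The agent also has a reference policy $\nu$
such that
\begin{equation}\label{eq_A}
\int\Big(\frac{d\phi}{d\nu}(a|s)\Big)^2\nu(da|s)\le A
\qquad\text{for all $s$ and all $\phi\in\Pi_0$.}
\end{equation}
With finitely many actions, $\nu$ is uniform and $A$ is their number. For the
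Gaussian policies $\pi_h(\cdot|s)=\mathcal N(h(s),\Sigma)$ of \cite{paternain},
one takes $\nu=\mathcal N(0,\Sigma)$ and
$\log A=\sup_{h,s}h(s)^\top\Sigma^{-1}h(s)$. A ball of means in an RKHS is
represented by a finite net. For a Gaussian kernel of any width on a compact
subset of Euclidean space, $d$ is polylogarithmic in the inverse precision of
the net \cite{zhou}.

A \emph{plan} is a sequence $\bpi=(\pi_0,\pi_1,\ldots)$ in $\Pi$, with $\pi_j$
used at step $j$. A stationary policy is a constant plan. The normalized value
of a plan at state $s$ is
\begin{equation}
U_s(\bpi)=(1-\gamma)\,\E\Big[\sum_{j\ge0}\gamma^jr(s_j,a_j)\,\Big|\,s_0=s\Big]\in[0,1].
\end{equation}
We write $U^N_s$ for the sum restricted to $j<N$, so that
$0\le U_s-U_s^N\le\gamma^N$. We write $V_j$ for the value function of the tail
$(\pi_j,\pi_{j+1},\ldots)$. The Bellman operators are
\begin{equation}
(\T_\phi V)(s)=\E_{a\sim\phi(\cdot|s)}\big[(1-\gamma)r(s,a)+\gamma V(s')\big],
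\qquad (\T V)(s)=\max_{\phi\in\Pi_0}(\T_\phi V)(s),
\end{equation}
where $s'$ is the next state. The fixed point $U^\star$ of $\T$ dominates the
value of every plan. We measure criticality by the policy advantage of
\cite{kakade}.

\begin{definition}\label{def_gap}
The gap of a plan $\bpi$ at a state $s$ is
\begin{equation}\label{eq_gap}
G_s(\bpi)=\sum_{j\ge0}\gamma^j\,\E\big[(\T V_{j+1}-V_j)(s_j)\big],
\end{equation}
where the trajectory starts at $s$ and follows $\bpi$.
\end{definition}

The $j$-th term of \eqref{eq_gap} lies in $[0,\gamma^j]$ and bounds what can be
gained by changing $\pi_j$ alone. Our structural assumption is closure under
policy improvement, also called policy completeness \cite{scherrer,bhandari}. As
in \cite{kls}, it is imposed on time-varying policies.

\begin{assumption}\label{ass_closure}
There is $\delta\ge0$ such that, for the value function $V$ of any plan, some
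$\phi\in\Pi$ satisfies $\T_\phi V\ge\T V-\delta$ at every state.
\end{assumption}

For a stationary policy $\pi$, the derivative of $U_s$ in the direction
$\phi-\pi$ is $\sum_j\gamma^j\E[(\T_\phi V-V)(s_j)]$, which is at most
$G_s(\pi)$. Assumption \ref{ass_closure} provides one $\phi$ that attains this
bound within $H\delta$ for all $s$ at once. All value functions thus have a
common direction of steepest ascent. For statements about rewards we add
gradient domination, which is the usual consequence of closure and coverage
\cite{bhandari,agarwal}.

\begin{assumption}\label{ass_dom}
There are $\kappa,\beta\ge0$ such that
$U^\star_s-U_s(\bpi)\le\kappa\,G_s(\bpi)+\beta$ for all states and all plans.
\end{assumption}

\subsection{Performance in continuing tasks}

In a continuing task the agent generates a single trajectory
$s_0,a_0,s_1,\ldots$, and each action may depend on the whole past. It may never
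see $s_0$ again, so we judge its plans at the states where they are put to use.
The first goal is a small gap at the current state. Under the density bounds of
\cite{paternain} this is equivalent, for stationary policies and up to a
constant factor, to a small gap at $s_0$. Indeed, \eqref{eq_gap} integrates the
nonnegative function $\T V-V$ against the discounted occupancy measure.

The second goal is a small average $\gamma$-regret \cite{liu},
\begin{equation}\label{eq_regret}
\Reg(T)=\frac1T\sum_{t<T}\E\big[U^\star_{s_t}-r(s_t,a_t)\big].
\end{equation}
Neither criterion charges the agent for rewards available only in distant parts
of the state space. This is why neither requires the MDP to mix.

\section{Online Policy Search}\label{sec_algorithm}

Fix an accuracy $\eps\in(0,1)$ and an integer $N\ge2H\log(8H^2/\eps)$. Since
$\gamma^N\le e^{-N/H}$ and $N^2e^{-N/(2H)}\le3H^2$, we have
\begin{equation}\label{eq_N}
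(N^2+H)\gamma^N\le4H^2e^{-N/(2H)}\le\eps/2 .
\end{equation}
Only the first $N$ policies of a plan will be optimized. The others equal a
fixed element of $\Pi_0$.

\subsection{Policy Search with Restarts}

We first record the episodic benchmark, which is a variant of the guarantees in
\cite{kakade,bagnell}.

\begin{proposition}\label{prop_restart}
Let Assumption \ref{ass_closure} hold, and suppose that the system can be
restarted from a distribution $\mu$. Then $\mathrm{poly}(A,H,d,1/\eps)$
transitions suffice to find, with probability at least $1-\eps$, a plan with
$\E_{s\sim\mu}G_s(\bpi)\le\eps+H\delta$.
\end{proposition}
\begin{proof}
See Appendix \ref{app_restart}.
\end{proof}

The proof rests on the fact that each improvement increases the same bounded
function $\E_{s\sim\mu}U_s$. That argument is unavailable when the start state
changes from one iteration to the next.

\subsection{Online Implementation}

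Let $N=mB$, and split the first $N$ steps into the blocks
$J_b=\{(b-1)m,\ldots,bm-1\}$, $b=1,\ldots,B$. For each block the agent keeps a
distribution $w_b$ on sequences $\sigma=(\sigma_j)_{j\in J_b}$ of dictionary
policies. Its plan consists of the marginals
\begin{equation}\label{eq_marginal}
\pi_j=\sum_\sigma w_b(\sigma)\,\sigma_j,\qquad j\in J_b .
\end{equation}
Let $\bpi[j,\sigma]$ be the plan that follows $\sigma$ at steps $j,\ldots,bm-1$
and $\bpi$ at all other steps. The loss of $\sigma$ is
\begin{equation}\label{eq_loss}
\lambda_b(\sigma;s,\bpi)=\frac1m\sum_{j\in J_b}\big(1-U^N_s(\bpi[j,\sigma])\big)\in[0,1].
\end{equation}

The trajectory is divided into rounds. Round $k$ begins at the state $x_k$ where
the previous round ended, and uses a plan $\bpi^k$. With probability $\alpha$
the round explores. The agent then draws $j$ uniformly from $\{0,\ldots,N-1\}$,
finds the block $J_b$ that contains it, and follows $\bpi^k$ for $N$ steps with
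$\nu$ substituted at steps $j,\ldots,bm-1$. Numbering the steps from the start
of the round, it forms
\begin{equation}\label{eq_estimate}
\hat\lambda_{k,b}(\sigma)=\frac B\alpha\Big(1-(1-\gamma)\sum_{i<N}\gamma^ir(s_i,a_i)\Big)
\prod_{i=j}^{bm-1}\frac{d\sigma_i}{d\nu}(a_i|s_i).
\end{equation}
The estimate is zero for the other blocks and in rounds that do not explore.

The best choice for a block depends on the blocks that follow it. Algorithm
\ref{alg} therefore updates block $b+1$ only once for every $M$ updates of block
$b$, and then discards the weights of block $b$. The system itself is never
reset. The parameters are
\begin{equation}\label{eq_parameters}
\alpha=\frac\eps N,\quad
M=\Big\lceil\frac{36N^5d}{\eps^2}\Big\rceil,\quad
\eta=\sqrt{\frac{md}M},\quad
L_b=\Big\lceil\frac{N^2A^m}\eps\Big\rceil M^{b-1},\quad K=L_{B+1}.
\end{equation}

\begin{algorithm}
\caption{Online Block Policy Search}\label{alg}
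\begin{algorithmic}[1]
\State \textit{Initialize} $w_1,\ldots,w_B$ to be uniform
\For{$k=1,2,\ldots$}
\State Form the plan $\bpi^k$ by \eqref{eq_marginal}
\State With probability $\alpha$ explore and compute \eqref{eq_estimate};
otherwise follow $\bpi^k$ for $H$ steps
\For{each $b\le B$ such that $L_b$ divides $k$}
\State Let $\bar\lambda$ be the average of the last $L_b$ estimates for block $b$
\State Multiply $w_b(\sigma)$ by $e^{-\eta\bar\lambda(\sigma)}$ and normalize
\State If $L_{b+1}$ divides $k$, set $w_b$ to be uniform
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_estimate}
Conditionally on the history before round $k$, the estimate
$\hat\lambda_{k,b}(\sigma)$ is nonnegative, has mean
$\lambda_b(\sigma;x_k,\bpi^k)$ and has second moment at most $L_1$.
\end{lemma}
\begin{proof}
Each index $j$ is drawn with probability $\alpha/(mB)$. Given $j$, the product
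in \eqref{eq_estimate} is the likelihood ratio of $\bpi^k[j,\sigma]$ with
respect to the executed sequence of policies. This gives the mean. By
\eqref{eq_A} and successive conditioning, the product has second moment at most
$A^m$. Hence that of the estimate is at most
$(\alpha/B)(B/\alpha)^2A^m\le L_1$.
\end{proof}

\section{One Comparator Serves All Start States}\label{sec_comparator}

Exponential weights competes with a fixed comparator, whereas the start state
and the earlier blocks keep changing. We show next that closure supplies a
comparator that depends on neither of them.

\begin{lemma}\label{lem_comparator}
Let Assumption \ref{ass_closure} hold. Fix $b$ and a tail $(\pi_j)_{j\ge bm}$.
There is a distribution $w^\star$ on $\Pi_0^{J_b}$ with the following property.
For every state $s$, every distribution $w$ on $\Pi_0^{J_b}$, and every plan
$\bpi$ that has this tail and uses the marginals of $w$ on $J_b$,
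\begin{equation}\label{eq_comparator}
\sum_{j\in J_b}\gamma^j\,\E\big[(\T V_{j+1}-V_j)(s_j)\big]
\le m^2\Big(\big\langle w-w^\star,\lambda_b(\cdot;s,\bpi)\big\rangle+m\delta+\gamma^N\Big).
\end{equation}
\end{lemma}
\begin{proof}
Set $W_{bm}=\bar W_{bm}=V_{bm}$. For $j\in J_b$ in decreasing order, let
$\sigma_j^\star\in\Pi$ be given by Assumption \ref{ass_closure} for $W_{j+1}$,
and define
\[
W_j=\T_{\sigma^\star_j}W_{j+1},\qquad \bar W_j=\T\bar W_{j+1}.
\]
Each $W_j$ is the value function of a plan, so the recursion is well defined. By
induction $W_j\ge\bar W_j-m\delta$. Write each $\sigma_j^\star$ as a mixture of
dictionary policies, and let $w^\star$ be the product of these mixtures. It
depends only on the tail. Values are affine in each policy of a plan, so
$\langle w^\star,\lambda_b\rangle=\lambda_b(\sigma^\star)$.

With expectations taken along $\bpi$ from $s$, define
\[
\Gamma_j=\gamma^j\,\E\big[(\bar W_j-\T_{\pi_j}\bar W_{j+1})(s_j)\big]\ge0 .
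\]
Since $V_{j+1}\le\bar W_{j+1}$, we have $\T V_{j+1}\le\bar W_j$. Moreover
\[
\bar W_j-V_j=(\bar W_j-\T_{\pi_j}\bar W_{j+1})+(\T_{\pi_j}\bar W_{j+1}-\T_{\pi_j}V_{j+1}),
\]
and the last bracket at $s_j$ is $\gamma$ times the conditional mean of
$(\bar W_{j+1}-V_{j+1})(s_{j+1})$. Unrolling to the end of the block gives
\begin{equation}\label{eq_unroll}
\gamma^j\E\big[(\T V_{j+1}-V_j)(s_j)\big]\le\gamma^j\E\big[(\bar W_j-V_j)(s_j)\big]
=\sum_{i=j}^{bm-1}\Gamma_i .
\end{equation}
The left side of \eqref{eq_comparator} is therefore at most
$m\sum_{j\in J_b}\Gamma_j$.

For any $\sigma$, the value function of $\bpi[j,\sigma]$ from step $j$ onward is
at most $\T_{\sigma_j}\bar W_{j+1}$. The average of this bound under $w$ is
$\T_{\pi_j}\bar W_{j+1}$. For $\sigma^\star$ the corresponding value function is
$W_j\ge\bar W_j-m\delta$. All these plans agree with $\bpi$ before step $j$, and
so
\[
U_s(\bpi[j,\sigma^\star])-\sum_\sigma w(\sigma)U_s(\bpi[j,\sigma])\ge\Gamma_j-m\delta .
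\]
Truncating the values changes the left side by at most $\gamma^N$. Averaging
over $j\in J_b$ yields
$\langle w-w^\star,\lambda_b\rangle\ge\frac1m\sum_j\Gamma_j-m\delta-\gamma^N$,
which completes the proof.
\end{proof}

The average over entry points $j$ in \eqref{eq_loss} is what allows the agent to
play the marginals of $w_b$. The continuation seen by earlier blocks is then a
single plan, to which Assumption \ref{ass_closure} applies.

\section{Convergence Analysis of Online Policy Search}\label{sec_convergence}

\begin{theorem}\label{thm_upper}
Let Assumption \ref{ass_closure} hold, and run Algorithm \ref{alg} from any
initial state with the parameters \eqref{eq_parameters}. For every positive
multiple $K'$ of $K$,
\begin{equation}\label{eq_upper_gap}
\frac1{K'}\sum_{k=1}^{K'}\E\,G_{x_k}(\bpi^k)\le\eps+N^3\delta .
\end{equation}
If Assumption \ref{ass_dom} also holds, then for all $T\ge HK$,
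\begin{equation}\label{eq_upper_regret}
\Reg(T)\le6\kappa(\eps+N^3\delta)+6\beta+3\eps .
\end{equation}
For $m=B=\lceil\sqrt{2H\log(8H^2/\eps)}\,\rceil$, the number of transitions in
the first $K$ rounds is at most
\begin{equation}\label{eq_count}
NK=(AHd/\eps)^{O\left(\sqrt{H\log(H/\eps)}\right)} .
\end{equation}
\end{theorem}
\begin{proof}
Fix $b$. Call a \emph{stage} the $L_b$ rounds between two updates of $w_b$, and
an \emph{epoch} the $M$ stages between two returns of $w_b$ to the uniform
distribution. Later blocks change only at multiples of $L_{b+1}$, so the tail
$(\pi_j)_{j\ge bm}$ is constant during an epoch. Condition on the history before
an epoch, and fix the distribution $w^\star$ of Lemma \ref{lem_comparator} for
that tail.

Let $w^i$ and $\bar\lambda^i\ge0$ be the weights and the averaged estimate in
stage $i$ of the epoch. There are at most $e^{md}$ sequences $\sigma$. The
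standard bound for exponential weights \cite{auer}, which follows from
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, reads
\begin{equation}\label{eq_hedge}
\sum_{i=1}^M\langle w^i-w^\star,\bar\lambda^i\rangle
\le\frac{md}\eta+\frac\eta2\sum_{i=1}^M\big\langle w^i,(\bar\lambda^i)^2\big\rangle .
\end{equation}
By Lemma \ref{lem_estimate}, $\bar\lambda^i(\sigma)$ is an average of $L_b$ true
losses, each in $[0,1]$, plus an average of $L_b$ martingale differences of
variance at most $L_1$. Given the history before the stage, its second moment is
thus at most $2+2L_1/L_b\le4$. That history also determines $w^i$. Taking
expectations in \eqref{eq_hedge} we obtain
\[
\frac1{L_{b+1}}\sum_{k\in\text{epoch}}
\E\big\langle w_b-w^\star,\lambda_b(\cdot;x_k,\bpi^k)\big\rangle
\le\frac{md}{\eta M}+2\eta=3\sqrt{\frac{md}M}\le\frac\eps{2N^2},
\]
where $w_b$ denotes the weights in force in round $k$.

The first $K'$ rounds consist of whole epochs for every block. Apply Lemma
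\ref{lem_comparator}, sum over the blocks and use $Bm^2\le N^2$. The terms
$j\ge N$ of \eqref{eq_gap} add at most $H\gamma^N$. The average gap is therefore
at most $\eps/2+N^3\delta+(N^2+H)\gamma^N$, and \eqref{eq_N} gives
\eqref{eq_upper_gap}.

We turn to the regret. Let $\phi_t$ be the policy used at time $t$, and set
$\Delta_t=(U^\star-\T_{\phi_t}U^\star)(s_t)$. Then
\[
\E\Delta_t=(1-\gamma)\E[U^\star_{s_t}-r(s_t,a_t)]+\gamma\E[U^\star_{s_t}-U^\star_{s_{t+1}}],
\]
and summing over $t$ gives
\begin{equation}\label{eq_telescope}
T\,\Reg(T)\le H\Big(1+\sum_{t<T}\E\Delta_t\Big).
\end{equation}
In an exploring round we bound each $\Delta_t$ by $1$, which costs
$\alpha N=\eps$ per round in expectation. In the other rounds $\Delta_t\ge0$.
For these we use the telescoping identity
\[
U_s^\star-U_s(\bpi)=\sum_{j\ge0}\gamma^j\,\E\big[(U^\star-\T_{\pi_j}U^\star)(s_j)\big].
\]
Its terms are nonnegative and $\gamma^{H-1}>1/3$. By Assumption \ref{ass_dom},
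the conditional mean of the sum of the $\Delta_t$ in such a round is at most
$3\kappa G_{x_k}(\bpi^k)+3\beta$.

Let $K'$ be the least multiple of $K$ with $HK'\ge T$, so that $HK'\le2T$. Every
round has at least $H$ steps, so the first $K'$ rounds contain all times $t<T$.
From \eqref{eq_upper_gap} and \eqref{eq_telescope},
\[
\Reg(T)\le H/T+2\big(3\kappa(\eps+N^3\delta)+3\beta+\eps\big).
\]
Since $H/T\le1/K\le\eps$, this proves \eqref{eq_upper_regret}. Finally,
\eqref{eq_count} follows from $K=\lceil N^2A^m/\eps\rceil M^B$.
\end{proof}

The proof of \eqref{eq_upper_gap} uses no property of the states $x_k$, so it
covers periodic, transient and reducible dynamics alike. The factor $A^m$ pays
for importance sampling within a block, and the factor $M^B$ pays for the nested
time scales. Either device alone is exponential in $H$. In the next section we
show that the balance between them is optimal up to logarithmic factors in the
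exponent.

\section{A Cyclic Task That Is Hard for Every Agent}\label{sec_lower}

Fix $\beta\in(0,1/8]$ and define
\begin{equation}
D=\big\lfloor\sqrt{\beta H/800}\big\rfloor,\qquad n=200D,\qquad
\ell=nD\le\beta H/4,\qquad \xi=e^{-D}.
\end{equation}
We take $H$ large enough, depending on $\beta$, that $D\ge1$ and
\begin{equation}\label{eq_large}
D\xi\le\beta/2,\qquad \xi^2+\gamma^{(\ell-1)2^D}\le\beta,\qquad
H\xi\le\tfrac14\sqrt{\beta/H}.
\end{equation}
By Hoeffding's inequality, a sum of $n$ independent Bernoulli variables deviates
from its mean by at least $0.05n$ in a given direction with probability at most
$\xi$. For a deviation of $0.1n$ the bound is $\xi^4$.

\emph{Dynamics.} The MDP is specified by a \emph{key} $\theta_u\in\{\pm1\}^n$
for each binary word $u$ of length less than $D$. Time is divided into
\emph{laps} of $\ell$ steps. A counter $z$ takes the values $1,2,\ldots,2^D-1$
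in successive laps and then starts over. We write its binary digits as
$z_1\ldots z_D$, most significant first, and set $z_{<i}=z_1\ldots z_{i-1}$.

Each lap passes through the \emph{levels} $i=D,D-1,\ldots,1$ in this order, and
spends $n$ steps in each. Actions are real numbers, and only their signs are
recorded, with zero counted as positive. The \emph{score} $Y_i$ is the number of
places where the $n$ signs of level $i$ agree with the key $\theta_{z_{<i}}$. A
register $c$ equals $1$ at the start of the lap. At the end of level $i$ it is
updated by
\begin{equation}\label{eq_register}
c\leftarrow
\begin{cases}
1&\text{if $z_i=0$ and $Y_i\ge0.6n$},\\
\beta\big((i-1)n+Y_i\big)/\ell&\text{if $z_i=1$ and $Y_i<0.7n$},\\
c&\text{otherwise.}
\end{cases}
\end{equation}
We call the level a \emph{lock} if $z_i=0$ and a \emph{test} if $z_i=1$. In the
three cases of \eqref{eq_register} we say, respectively, that the lock
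\emph{opens}, that the test \emph{fails}, and that the level is \emph{silent}.
The final value $F$ of the register is the reward at every step of the next lap.
The reward in the first lap is zero.

The state consists of the counter, the position $p\in\{1,\ldots,\ell\}$ in the
lap, the signs recorded in the current level, the register and the current
reward. It is fully observed. The state space is restricted to $c\ge\beta i/D$
during level $i$, a condition that \eqref{eq_register} preserves. It is finite,
and the transitions are deterministic. The restriction on $c$ gives the
following monotonicity property.
\begin{quote}
(M) Changing one sign of level $i$ so that it agrees with the key never
decreases $F$. If level $i$ was a failed test and the levels $i-1,\ldots,1$ are
silent, then $F$ increases by at least $\beta/\ell$.
\end{quote}
Indeed, a failed test writes at most $\beta i/D-\beta/\ell$, and each later
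level applies to the register either the identity or a constant map.

\emph{Policies.} Let $\mathcal H=\mathbb R^\ell$ be the RKHS of the kernel that
equals one when two states have the same position and zero otherwise. For
$h\in[-1,1]^\ell$, the policy $\pi_h$ draws the action at position $p$ from
$\mathcal N(h_p,1)$. The dictionary is $\Pi_0=\{\pi_h:h\in\{\pm1\}^\ell\}$, so
we may take $d=\ell$ and $A=e$. Let $\Phi$ be the standard normal distribution
function and $\bar q=\Phi(1)>0.84$. A policy acts only through its probabilities
of a positive sign. These range over $[1-\bar q,\bar q]^\ell$ both for $\Pi$ and
for $\{\pi_h:h\in[-1,1]^\ell\}$, so we identify the two classes. Under any plan
the signs are independent.

The idea is that each lap tests a key that has never been tested before. Tests
give graded feedback, so an agent that could repeat a lap would learn its keys
quickly. Before its first test, however, a key appears only in locks, which
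almost never open. The locks let later keys replace earlier ones, so that $D$
keys suffice for the entire cycle. Finally, the distance between the two
thresholds in \eqref{eq_register} makes each policy sensitive to only one key
per level. We formalize this last point first. Let $s^\pm$ be the successors of
$s$ under the two signs, and let $p(s)$ be its position.

\begin{lemma}\label{lem_sign}
Let $V$ be the value function of a plan, and set
$\Lambda(s)=\gamma(V(s^+)-V(s^-))$. There is $g\in\{\pm1\}^\ell$ such that
$g_{p(s)}\Lambda(s)\ge-\xi$ for every state $s$.
\end{lemma}
\begin{proof}
Fix a position $p$ in level $i$. When the plan is started at $s^\pm$, the law of
the remaining signs of the lap is the same for all states $s$ with position $p$.
Define a word $u=u_1\ldots u_{i-1}$ recursively, by setting $u_j=1$ if and only
if the expected score of level $j$ against the key $\theta_{u_{<j}}$ is at least
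$0.65n$. Let $g_p$ be the entry of $\theta_u$ that corresponds to $p$.

Consider any state $s$ with position $p$ and counter $z$. Use the same future
signs from $s^+$ and from $s^-$. Only the final register of the current lap can
differ, so $\Lambda(s)=\omega\,\E[F^+-F^-]$ for some $\omega\in(0,1)$. If
$z_{<i}=u$, then level $i$ uses the key $\theta_u$, and (M) gives
$g_p\Lambda(s)\ge0$.

Otherwise let $j<i$ be the first index with $z_j\ne u_j$. Level $j$ comes later
in the lap and uses the key $\theta_{u_{<j}}$. If $u_j=1$, it is a lock with
expected score at least $0.65n$, and it is silent only if $Y_j<0.6n$. If
$u_j=0$, it is a test with expected score below $0.65n$, and it is silent only
if $Y_j\ge0.7n$. In both cases it overwrites the register with probability at
least $1-\xi$, and then $F^+=F^-$. Hence $|\Lambda(s)|\le\xi$.
\end{proof}

The next lemma collects the properties that make the task easy in the episodic
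setting. Gradients are taken with respect to $h$.

\begin{lemma}\label{lem_landscape}
For every choice of keys the following statements hold.
\begin{enumerate}
\item[(a)] Assumption \ref{ass_closure} holds with $\delta=\xi$.
\item[(b)] For all states $s,s'$ and all $h\in[-1,1]^\ell$,
\[
\langle\nabla U_s(\pi_h),\nabla U_{s'}(\pi_h)\rangle\ge-H^2\xi,\qquad
G_s(\pi_h)\le3\sqrt\ell\,\|\nabla U_s(\pi_h)\|+H\xi .
\]
\item[(c)] Assumption \ref{ass_dom} holds with $\kappa=\frac12\sqrt{H/\beta}$ and
the given $\beta$.
\item[(d)] For a counter value $y$, let $h^y$ equal $\theta_{y_{<i}}$ on each
level $i$ with $y_i=1$, and zero elsewhere. In any lap $z\le y$, the policy
$\pi_{h^y}$ obtains $F=1$ with probability at least $1-D\xi$. For $y=2^D-1$, its
value is at least $1-\beta$ at every state.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app_landscape}.
\end{proof}

We now consider an arbitrary agent. It may be randomized, may use any actions,
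and knows everything except the keys.

\begin{lemma}\label{lem_hidden}
Let the keys be independent and uniform. For any agent, with probability at
least $1-\xi^2$, all rewards in the first $\ell2^D$ steps are at most $\beta$.
\end{lemma}
\begin{proof}
We consider the first cycle of the counter. For a word $u$ of length $i-1$, let
$z(u)$ be the counter value $u10\ldots0$. The key $\theta_u$ is used only at
level $i$ of the laps with prefix $u$, and before lap $z(u)$ this level is a
lock. Let $E_u$ be the event that $Y_i\ge0.6n$ in some lap $z\le z(u)$ with
prefix $u$.

Fix the other keys and the internal randomness of the agent. Consider the
fictitious run in which all locks with key $\theta_u$ are silent, stopped once
the signs of level $i$ in lap $z(u)$ have been chosen. This run does not depend
on $\theta_u$, and it submits at most $2^D$ sign strings for comparison with
$\theta_u$. The true run coincides with it until one of these strings scores at
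least $0.6n$. Thus $E_u$ requires one of at most $2^D$ fixed strings to agree
with the uniform vector $\theta_u$ in at least $0.6n$ places, and
$P(E_u)\le2^D\xi^4$. The union of the events $E_u$ has probability at most
$4^D\xi^4\le\xi^2$.

Suppose that no $E_u$ occurs, and take any lap $z$. If $z_j=0$ then
$z<z(z_{<j})$, so every lock in the lap is silent. If $i$ is the largest index
with $z_i=1$, then $z=z(z_{<i})$, so the test at level $i$ fails. Failed tests
write values below $\beta$, and therefore $F\le\beta$. This holds for all
$2^D-1$ laps, which determine the rewards in question.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\beta\in(0,1/8]$, let $H$ satisfy \eqref{eq_large} with
$D=\lfloor\sqrt{\beta H/800}\rfloor\ge1$, and draw the keys independently and
uniformly. The resulting MDP has all the properties in Lemma
\ref{lem_landscape}. Nevertheless, every agent satisfies
\begin{equation}\label{eq_lower_regret}
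\Reg(T)\ge1-3\beta\qquad\text{for all }1\le T\le2^D .
\end{equation}
Moreover, let $\tau\le2^D$ be a stopping time, and let the plan $\bpi$ and the
vector $h\in[-1,1]^\ell$ be computed from the history up to $\tau$. Then
\begin{equation}\label{eq_lower_gap}
\E\,G_{s_\tau}(\bpi)\ge\sqrt{\beta/H},\qquad
\E\,\|\nabla U_{s_\tau}(\pi_h)\|\ge\frac1{2H}.
\end{equation}
All expectations include the draw of the keys.
\end{theorem}
\begin{proof}
Lemma \ref{lem_landscape}(d) gives $U^\star_s\ge1-\beta$ for all $s$. By Lemma
\ref{lem_hidden}, each expected reward in \eqref{eq_regret} is at most
$\beta+\xi^2\le2\beta$. This proves \eqref{eq_lower_regret}.

Consider next the agent that behaves as the given one until $\tau$ and follows
$\bpi$ from then on. Lemma \ref{lem_hidden} applies to it as well, and covers at
least $(\ell-1)2^D$ steps after $\tau$. By \eqref{eq_large},
\[
\E\,U_{s_\tau}(\bpi)\le\beta+\xi^2+\gamma^{(\ell-1)2^D}\le2\beta .
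\]
Lemma \ref{lem_landscape}(c) then gives
$\kappa\,\E\,G_{s_\tau}(\bpi)\ge1-4\beta\ge1/2$, which is the first bound in
\eqref{eq_lower_gap}. Apply it to $\bpi=\pi_h$. Lemma \ref{lem_landscape}(b),
\eqref{eq_large} and $\ell\le\beta H/4$ yield
\[
\E\,\|\nabla U_{s_\tau}(\pi_h)\|\ge\frac{\frac34\sqrt{\beta/H}}{\frac32\sqrt{\beta H}}=\frac1{2H}.
\qedhere
\]
\end{proof}

The difficulty comes from the absence of restarts. With restarts from any
distribution, for instance the uniform distribution on the beginnings of all
laps, Proposition \ref{prop_restart} and Lemma \ref{lem_landscape} give a plan
of average value at least $1-3\beta$ from $\mathrm{poly}(H)$ transitions, for
large $H$.

Nor is the difficulty one of estimation or memory. The proof of Lemma
\ref{lem_hidden} is unchanged if each key is disclosed to the agent after the
lap in which it is first tested. By Lemma \ref{lem_landscape}(d), the agent can
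then hold a single policy that is nearly optimal for every lap it has seen. It
still fails on the next one. Combining the two theorems gives the order of the
sample complexity.

\begin{corollary}\label{cor}
Consider the problems that satisfy Assumption \ref{ass_closure} with $A,d\le H$
and $\delta\le H^{-5}$. As $H\to\infty$, the worst-case number of transitions
that the best agent needs, without restarts, to produce a plan with expected gap
at most $2/H$ at its current state lies between
\begin{equation}\label{eq_order}
\exp\big(\Omega(\sqrt H)\big)\qquad\text{and}\qquad
\exp\big(O(\sqrt H\log^{3/2}H)\big).
\end{equation}
If Assumption \ref{ass_dom} is added with $\kappa=5\sqrt H$ and $\beta=0.01$,
the same bounds hold for the time after which $\Reg(T)\le0.1$.
\end{corollary}
\begin{proof}
For the upper bounds apply Theorem \ref{thm_upper} with $\eps=1/H$, noting that
$N^3\delta\le1/H$ for large $H$. The plan is that of a round drawn uniformly
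from the first $K$. For the lower bounds apply Theorem \ref{thm_lower} with
$\beta=0.01$.
\end{proof}

\section{Conclusion}

We have shown that common ascent directions suffice for policy search along a
single trajectory of an arbitrary MDP, and that the absence of restarts raises
the worst-case cost from polynomial to $\exp(\tilde\Theta(\sqrt H))$. The cyclic
task violates the density and smoothness assumptions of \cite{paternain}, so it
does not contradict that work. It shows that a polynomial guarantee needs some
hypothesis beyond closure and gradient domination.

The results have three limitations. The exponents in \eqref{eq_order} differ by
a logarithmic factor. Theorem \ref{thm_upper} is a statement about samples,
since Algorithm \ref{alg} stores $|\Pi_0|^m$ weights per block, and it uses
time-varying plans. The closure error in Theorem \ref{thm_lower} is
exponentially small in $\sqrt H$, but we have not proved the lower bound with
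$\delta=0$.

\appendix

\subsection{Proof of Proposition \ref{prop_restart}}\label{app_restart}

Take the least admissible $N$. Since $N\ge4$, \eqref{eq_N} gives
$\gamma^N\le\eps/(8N)$. Let $f(\bpi)=\E_{s\sim\mu}U_s^N(\bpi)$, and start from
any plan. Estimate $f$ within $\eps/(16N)$ at the current plan and at every plan
obtained by replacing one $\pi_j$, $j<N$, by an element of $\Pi_0$. If some
estimated gain exceeds $\eps/(4N)$, make that replacement and repeat. Otherwise
stop.

Each replacement increases $f\in[0,1]$ by at least $\eps/(8N)$, so there are at
most $8N/\eps$ of them. At termination no replacement increases $f$ by more than
$3\eps/(8N)$, and hence none increases $\E_{s\sim\mu}U_s$ by more than
$\eps/(2N)$. By linearity the same is true of replacements from $\Pi$.
Assumption \ref{ass_closure} then bounds the $j$-th term of $\E_{s\sim\mu}G_s$
by $\eps/(2N)+\gamma^j\delta$ for $j<N$. The remaining terms add at most
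$H\gamma^N\le\eps/2$.

For a given $j$, all replacements can be evaluated from the same rollouts, by
using $\nu$ at step $j$ and a single importance weight. By \eqref{eq_A} these
estimates have second moment at most $A$. The median of means estimator
therefore attains the required accuracy from
$O(AN^2\eps^{-2}(d+\log(N/\eps)))$ rollouts per index and iteration, with total
failure probability at most $\eps$. \qed

\subsection{Proof of Lemma \ref{lem_landscape}}\label{app_landscape}

(a) If $\phi$ produces a positive sign at $s$ with probability $q$, then
\begin{equation}\label{eq_affine}
(\T_\phi V)(s)=(1-\gamma)r(s)+\gamma V(s^-)+q\Lambda(s).
\end{equation}
Let $g$ be given by Lemma \ref{lem_sign}. The policy $\pi_g\in\Pi_0$ maximizes
\eqref{eq_affine} when $g_{p(s)}\Lambda(s)\ge0$. Otherwise it loses at most
$|\Lambda(s)|\le\xi$.

(b) Take $V$, $\Lambda$ and $g$ for the policy $\pi_h$. Positions evolve
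deterministically, so differentiating $V=\T_{\pi_h}V$ with the help of
\eqref{eq_affine} gives
\[
\partial_pU_s(\pi_h)=\Phi'(h_p)\sum_{j:\,p(s_j)=p}\gamma^j\,\E\Lambda(s_j).
\]
Let $\rho_p(s)=\sum_{j:\,p(s_j)=p}\gamma^j$, so that $\sum_p\rho_p(s)=H$. Lemma
\ref{lem_sign} and $|\Lambda|\le1$ imply
$-\xi\rho_p(s)\le g_p\,\partial_pU_s\le\rho_p(s)$. It follows that
$\partial_pU_s\,\partial_pU_{s'}\ge-\xi\rho_p(s)\rho_p(s')$, and summing over
$p$ gives the first inequality. For the second, (a) and \eqref{eq_affine} give
\[
G_s(\pi_h)\le H\xi+\sum_j\gamma^j\,\E\big[(\T_{\pi_g}V-V)(s_j)\big]
=H\xi+\sum_p\frac{\Phi(g_p)-\Phi(h_p)}{\Phi'(h_p)}\,\partial_pU_s(\pi_h).
\]
Each coefficient has absolute value at most $(2\Phi(1)-1)/\Phi'(1)<3$, and the
Cauchy--Schwarz inequality concludes.

(c) Fix a state and a plan. Number the current lap $0$ and the following laps
$1,2,\ldots$. The final register $F_k$ of lap $k$ enters the value with a
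deterministic weight $\omega_k$, where $\sum_k\omega_k\le1$ and
$\omega_0\le\ell/H\le\beta/4$. The rewards of the current lap are already fixed,
and $F_k\le1$ for any behavior. Hence
\begin{equation}\label{eq_subopt}
U_s^\star-U_s(\bpi)\le\frac\beta4+\sum_{k\ge1}\omega_k(1-\E F_k).
\end{equation}

Fix $k\ge1$. Let $P_i$ be the probability that level $i$ of this lap is a failed
test and that the levels $i-1,\ldots,1$ are silent. If $F_k<1$, one of these
events occurs, so $1-\E F_k\le\sum_iP_i$.

Let $j$ be a step in level $i$ of this lap, and let $q_j\le\bar q$ be the
probability that its sign agrees with the key. Replace $\pi_j$ by a dictionary
policy that agrees with probability $\bar q$. A failed test remains failed when
the sign at step $j$ is set to disagree. By (M) and the independence of the
signs, the replacement therefore increases the value by at least
$\omega_k(\bar q-q_j)\beta P_i/\ell$. This is a lower bound on the $j$-th term
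of \eqref{eq_gap}. The $n$ steps of the level thus contribute at least
\[
\omega_k\frac\beta\ell\,P_i\,(\bar qn-\E Y_i)\ge\omega_k\frac{0.09\,\beta}D\,(P_i-\xi).
\]
To see the last inequality, note that $\bar qn-\E Y_i\ge0.09n$ if
$\E Y_i\le0.75n$, and that otherwise $P_i\le\xi$ and the right side is not
positive. Summing over levels and laps,
\[
G_s(\bpi)\ge\frac{0.09\,\beta}D\sum_{k\ge1}\omega_k(1-\E F_k-D\xi).
\]
With \eqref{eq_subopt} this gives
$U_s^\star-U_s(\bpi)\le(12D/\beta)G_s(\bpi)+D\xi+\beta/4$. The claim follows
from $12D/\beta\le\frac12\sqrt{H/\beta}$ and \eqref{eq_large}.

(d) Suppose that $z<y$, and let $i$ be the first index where they differ. Then
$z_i=0$, $y_i=1$ and $z_{<i}=y_{<i}$. The lock at level $i$, and every test
among the levels $i-1,\ldots,1$, uses a key that $h^y$ contains. Each of these
scores has mean $\bar qn$, so all of them are at least $0.7n$ with probability
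at least $1-D\xi$. In that event the lock sets the register to $1$ and no later
level lowers it. If $z=y$, the same argument shows that no test fails.

For $y=2^D-1$ this applies to every complete lap. From any state, all rewards
after the first $2\ell$ steps are final registers of such laps. The value is
therefore at least $\gamma^{2\ell}(1-D\xi)\ge1-2\ell/H-D\xi\ge1-\beta$. \qed

\begin{thebibliography}{99}

\bibitem{sutton} R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour, ``Policy
gradient methods for reinforcement learning with function approximation,'' in
\emph{Advances in Neural Information Processing Systems}, 1999.

\bibitem{kakade} S.~Kakade and J.~Langford, ``Approximately optimal approximate
reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{bagnell} J.~A. Bagnell, S.~Kakade, A.~Y. Ng, and J.~Schneider, ``Policy
search by dynamic programming,'' in \emph{Advances in Neural Information
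Processing Systems}, 2003.

\bibitem{scherrer} B.~Scherrer and M.~Geist, ``Local policy search in a convex
space and conservative policy iteration as boosted policy search,'' in
\emph{Proc. ECML PKDD}, 2014.

\bibitem{bhandari} J.~Bhandari and D.~Russo, ``Global optimality guarantees for
policy gradient methods,'' arXiv:1906.01786, 2019.

\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, ``On the
theory of policy gradient methods: Optimality, approximation, and distribution
shift,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.

\bibitem{nota} C.~Nota and P.~S. Thomas, ``Is the policy gradient a gradient?''
arXiv:1906.07073, 2019.

\bibitem{laroche} R.~Laroche and R.~Tachet des Combes, ``Dr Jekyll and Mr Hyde:
The strange case of off-policy policy updates,'' in \emph{Advances in Neural
Information Processing Systems}, 2021.

\bibitem{wang} W.~Wang, X.~Zhou, J.~He, and X.~Duan, ``Analysis of on-policy
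policy gradient methods under distribution mismatch,'' arXiv:2503.22244, 2025.

\bibitem{liu} S.~Liu and H.~Su, ``Regret bounds for discounted MDPs,''
arXiv:2002.05138, 2020.

\bibitem{kearns} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``Approximate planning in
large POMDPs via reusable trajectories,'' in \emph{Advances in Neural
Information Processing Systems}, 1999.

\bibitem{paternain} S.~Paternain, J.~A. Bazerque, and A.~Ribeiro, ``Policy
gradient for continuing tasks in non-stationary Markov decision processes,''
arXiv:2010.08443, 2020.

\bibitem{kls} A.~Krishnamurthy, G.~Li, and A.~Sekhari, ``The role of environment
access in agnostic reinforcement learning,'' arXiv:2504.05405, 2025.

\bibitem{li} G.~Li, ``The sample complexity of policy learning with
$\mu$-resets,'' arXiv:2608.07772, 2026.

\bibitem{dagan} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich, ``From
external to swap regret 2.0: An efficient reduction for large action spaces,''
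in \emph{Proc. STOC}, 2024.

\bibitem{peng} B.~Peng and A.~Rubinstein, ``Fast swap regret minimization and
applications to approximate correlated equilibria,'' in \emph{Proc. STOC}, 2024.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The
nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing},
vol.~32, no.~1, pp.~48--77, 2002.

\bibitem{zhou} D.-X. Zhou, ``The covering number in learning theory,''
\emph{Journal of Complexity}, vol.~18, no.~3, pp.~739--767, 2002.

\end{thebibliography}
\end{document}
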